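# Optimal correlations for propagating linear Fisher information through a nonlinear neural layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Zylberberg, Pouget, Latham and Shea-Brown showed that, among population codes with equal linear Fisher information, differential correlations pass the most information through a noisy linear layer. They left the nonlinear problem largely open. We treat it for a scalar stimulus, Gaussian input noise, gain functions of at most exponential growth and, except where stated, uncorrelated output noise.

A convex variational formula bounds the information transmitted by every input covariance. It becomes exact as each output neuron is split into many noisier copies with separate inputs. It also gives a test for the optimality of differential correlations that is sufficient in every circuit and necessary in that limit.

For a nondecreasing gain and additive output noise, the worst-case factor by which differential correlations can be beaten is exactly the square of the heat-kernel Muckenhoupt $A_1$ constant of the gain's slope. With additive noise, they are optimal in every circuit if and only if the gain is affine, quadratic or sinusoidal. If that noise may be correlated, only the first two cases remain. Finally, with a bounded nondecreasing gain, additive noise, injective weights and adjustable thresholds, they are the unique optimum.

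## Author Summary

Neurons respond differently each time a stimulus is repeated, and these fluctuations are often shared between cells. If the next stage of processing is linear, a given amount of information is best protected when the shared fluctuations imitate a change in the stimulus. Real neurons, however, have thresholds and saturate. In a two-layer model with Gaussian input variability, we determine when the linear rule survives and how costly it can be when it fails. With fixed thresholds, private fluctuations can help, by waking silent neurons or by straightening a distorted population response. With well-chosen thresholds, they give no advantage.

## 1 Introduction

The information in a neural population depends on how its trial-to-trial variability is shared among cells [1, 2]. Fluctuations along the derivative of the tuning curves, known as differential correlations, have a special role, because no decoder can distinguish them from a small change in the stimulus [3].

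Zylberberg, Pouget, Latham and Shea-Brown [4] asked which covariance transmits the most information to a second, noisy layer when the information in the first is fixed. For linear gain functions they found the maximum, together with a continuum of optimal covariances that includes differential correlations. For nonlinear gains they gave simulations and approximate arguments in two regimes: optimized tuning, and noise-free outputs with dense tuning. They did not obtain the optimal value, or a general condition for differential correlations to attain it.

The difficulty is that noise can help a nonlinear system. Independent noise can improve transmission through arrays of threshold units, an effect called suprathreshold stochastic resonance [5, 6]. The work closest to ours studies this effect for linear estimators, including arrays of saturating units with optimal weights and optimized noise distributions [7–10]. Those studies inject noise independently into the units. To our knowledge, earlier work neither optimizes over all covariance matrices at fixed input information for a nonlinear gain, nor determines the largest possible benefit for a given gain.

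Here we address both questions for Gaussian input noise and uncorrelated output noise. We derive a variational bound that holds for all covariances and is attained in a large-population limit. For nondecreasing gains, we use it to find the exact worst-case cost of differential correlations. For additive output noise, we classify the gains for which there is never a cost. We then show that, for bounded nondecreasing gains with additive noise and adjustable thresholds, the optimal covariance of the input to the second layer is unique.

## 2 Results

### 2.1 Problem formulation: a nonlinear layer with Gaussian input

We work at one value of a scalar stimulus $s$. As in [4], the first layer responds with

$$\mathbf x=\mathbf f(s)+\boldsymbol\xi, \tag{1}$$

and we take $\boldsymbol\xi\sim\mathcal N(0,\Sigma)$. The $N$ neurons of the second layer receive the drive $\mathbf u=W\mathbf x$. Given $\mathbf x$, their responses are uncorrelated, with

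$$\mathrm E[y_i\mid\mathbf x]=g(u_i),\qquad \mathrm{Var}[y_i\mid\mathbf x]=\sigma_i^2\,v(u_i),\qquad \sigma_i>0. \tag{2}$$

Throughout, $g$ and $v$ are Borel functions with $|g(u)|\le Ce^{C|u|}$ and $0\le v\le C(1+|g|)$ for some $C$. We identify functions that agree almost everywhere, and exclude constant $g$ and $v=0$.

The case $v=1$ is *additive noise*. Poisson spiking has $v=g$. The threshold units with independent Gaussian input noise simulated in [4] have a sigmoidal $g$ and $v=g(1-g)$.

The linear Fisher information in the two layers is

$$I_x=\mathbf f'\cdot\Sigma^{+}\mathbf f',\qquad I_y=\boldsymbol\mu'\cdot\mathrm{Cov}[\mathbf y]^{-1}\boldsymbol\mu'. \tag{3}$$

Here $\boldsymbol\mu=\mathrm E[\mathbf y]$, and $\Sigma^+$ is the pseudoinverse. As in Eq. (3b) of [4], $\Sigma$ is held fixed when $\boldsymbol\mu$ is differentiated in $s$.

A *circuit* is a choice of $\mathbf f$, $W$, the $\sigma_i$ and a value $I_x\in(0,\infty)$, with every output neuron tuned: $(W\mathbf f')_i\neq0$. A covariance is *admissible* if its range contains $\mathbf f'$ and it gives the prescribed $I_x$. Pure differential correlations are the admissible covariance $\Sigma_d=\mathbf f'\mathbf f'^T/I_x$. We write

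$$e(\Sigma)=I_y/I_x,\qquad e_d=e(\Sigma_d),\qquad e_{\max}=\sup_{\Sigma\text{ admissible}}e(\Sigma).$$

Let $\mathbf h=W\mathbf f$, $\mathbf a=W\mathbf f'/\sqrt{I_x}$ and $t_i=a_i^2$. We call $(h_i,t_i)$ the *operating point* of neuron $i$. A *homogeneous population* has identity weights, identical tuning curves and a common noise level $\sigma^2$.

For every admissible covariance (Methods, Sec. 4.1),

$$\mathbf u=\mathbf h+\mathbf aZ+\mathbf r,\qquad 1-e(\Sigma)=\min_{\mathbf c}\mathrm{Var}[Z-\mathbf c\cdot\mathbf y]. \tag{4}$$

Here $Z$ is standard normal, and $\mathbf r$ is an independent centered Gaussian vector with covariance $W(\Sigma-\Sigma_d)W^T$. The question is therefore whether the extra noise $\mathbf r$ can help a linear readout to recover $Z$.

We denote Gaussian smoothing by a subscript, so $g_t(h)=\mathrm E\,g(h+\sqrt t\,Z)$, and $g_t'$ is the derivative of $g_t$ in $h$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

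### 2.2 Extra noise can improve propagation in two ways

Consider a homogeneous population of step units with additive noise, with mean drive at threshold. Under differential correlations all units switch together, so $e_d\le2/\pi$ for every $N$. Private noise turns the population average into a smoothed step, which can be nearly linear over the typical range of $Z$. A large population can then transmit almost all of the information. In this case, noise *removes distortion* [5].

Now put the mean drive far below threshold. Under differential correlations the units almost never switch, and the output noise hides the signal. Extra noise brings the drive to threshold more often. In this case, noise *raises sensitivity*.

### 2.3 The optimal information and the covariances that approach it

Let $\mathcal H$ be the Hilbert space of centered, square-integrable functions of $Z$, with $\langle p,q\rangle=\mathrm E[p(Z)q(Z)]$. If neuron $i$ receives extra noise of variance $\tau\ge0$, its normalized mean response to $Z$ is

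$$G_{i,\tau}=\frac{g_\tau(h_i+a_iZ)-g_{t_i+\tau}(h_i)}{\sqrt{n_i(\tau)}},\qquad n_i(\tau)=\sigma_i^2v_{t_i+\tau}(h_i). \tag{5}$$

Define

$$e^*=\inf_{p\in\mathcal H}\Big\{\|Z-p\|^2+\sum_i\sup_{\tau\ge0}\langle p,G_{i,\tau}\rangle^2\Big\}. \tag{6}$$

This is a convex problem in a single function of one variable.

The *$M$-fold refinement* of a circuit replaces output neuron $i$ by $M$ copies with noise level $M\sigma_i^2$. Each copy is driven, with unit weight, by its own first-layer neuron with tuning curve $(W\mathbf f)_i$. The value of $I_x$ is unchanged. For Poisson neurons, this amounts to dividing a fixed spike budget among more cells.

**Theorem 1.** *For every circuit of Sec. 2.1, the infimum in Eq. (6) is attained, and the following hold.*

*(a) Every admissible covariance satisfies $e(\Sigma)\le e^*$.*

*(b) Refinement leaves $e_d$ and $e^*$ unchanged, and $e_{\max}\to e^*$ as $M\to\infty$. The limit is approached by covariances of the form $\Sigma_d$ plus a diagonal matrix.*

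*(c) Let $p_0\in\mathcal H$ be the centered conditional mean, given $Z$, of the error $Z-\mathbf c\cdot\mathbf y$ of the best readout under $\Sigma_d$. Then $e_d=e^*$ if and only if*

$$|\langle p_0,G_{i,\tau}\rangle|\le|\langle p_0,G_{i,0}\rangle|\quad\text{for all }i\text{ and all }\tau\ge0. \tag{7}$$

If Eq. (7) holds, differential correlations are globally optimal in the circuit and in all its refinements. If it fails, they are suboptimal in every sufficiently fine refinement.

For $g(u)=u$ and additive noise, $G_{i,\tau}=a_iZ/\sigma_i$. Theorem 1 then returns the optimum found in [4],

$$\max_\Sigma I_y=\frac{I_x}{1+I_x/I_\eta},\qquad I_\eta=\sum_i\frac{(W\mathbf f')_i^2}{\sigma_i^2}. \tag{8}$$

The test can also be solved for a sigmoid. For a homogeneous population with $g=\Phi$, additive noise and operating point $(0,t)$, Eq. (7) is equivalent to

$$\frac{2\pi\sigma^2}{N}\ge\tan\alpha-\alpha,\qquad \alpha=\arcsin\frac{t}{1+t} \tag{9}$$

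(Methods, Sec. 4.3). When Eq. (9) holds, no admissible covariance beats differential correlations. When it fails, some covariance does, once $N$ is large enough at fixed $\sigma^2/N$.

### 2.4 The exact worst-case cost of differential correlations

For a nondecreasing gain, the two effects in Sec. 2.2 are measured by

$$K(h,t)=\frac{\mathrm{Var}[g(h+\sqrt tZ)]}{t\,g_t'(h)^2},\qquad R(h,t)=\sup_{T\ge t}\frac{g_T'(h)^2/v_T(h)}{g_t'(h)^2/v_t(h)}. \tag{10}$$

The first measures distortion, and the second is the largest increase in sensitivity that noise can produce. Both are at least one. Let $K$ and $R$ be their maxima over the operating points in the circuit. Extend the definition of $I_\eta$ to

$$I_\eta=\sum_i\frac{(W\mathbf f')_i^2\,g'_{t_i}(h_i)^2}{n_i(0)}.$$

**Theorem 2.** *If $g$ is nondecreasing, every circuit of Sec. 2.1 satisfies*

$$\frac1{K+I_x/I_\eta}\le e_d\le e_{\max}\le\frac1{1+I_x/(RI_\eta)}. \tag{11}$$

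*In particular, $e_{\max}/e_d\le\max(K,R)$. This factor is sharp for every such $g$, every $v$ and every $(h,t)$: over homogeneous populations with that operating point, the supremum of $e_{\max}/e_d$ is $\max\{K(h,t),R(h,t)\}$.*

In the linear case $K=R=1$, and the two sides of Eq. (11) meet at Eq. (8). For threshold-linear neurons with nonnegative mean drives, and additive or Poisson noise, the sharp factor is $2-2/\pi$. Differential correlations then transmit at least 73% of the optimal amount, whatever the weights and population size.

When the operating points are unrestricted and the noise is additive, sensitivity alone determines the worst case. Define

$$\kappa(g)=\sup_{h\in\mathbb R}\ \sup_{0<t\le T}\frac{g_T'(h)}{g_t'(h)}. \tag{12}$$

A nonnegative, locally integrable function is a *Muckenhoupt $A_1$ weight* if its Hardy–Littlewood maximal function is at most a constant multiple of the function itself, almost everywhere [11]. Equation (12) is a heat-kernel version of this constant for $g'$. Heat-kernel versions of the $A_p$ constants were used in [12].

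**Theorem 3.** *If $g$ is nondecreasing and the output noise is additive and uncorrelated, then*

$$\sup_{\text{circuits}}\frac{e_{\max}}{e_d}=\kappa(g)^2. \tag{13}$$

*This is finite if and only if $g$ is locally absolutely continuous and $g'$ is an $A_1$ weight.*

For a leaky rectifier with slopes $\alpha\in(0,1)$ and $1$, we have $g_t'(h)=\alpha+(1-\alpha)\Phi(h/\sqrt t)$. The factor is therefore $(1+\alpha)^2/(4\alpha^2)$. For any nondecreasing gain that is bounded above or below, it is infinite.

### 2.5 The gains for which differential correlations are always optimal

We now drop monotonicity. We also consider the model $\mathbf y=g(W\mathbf x)+\boldsymbol\eta$ of [4], where $\boldsymbol\eta$ is centered, independent of $\mathbf x$, and has any positive definite covariance $\Sigma_\eta$. The other assumptions of Sec. 2.1 remain in force.

**Theorem 4.**

*(a) With uncorrelated additive noise, $e_d=e_{\max}$ in every circuit if and only if $g$ is a polynomial of degree at most two, or $g(u)=A_0+A_1\cos(\omega u+\varphi)$.*

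*(b) If $g$ is a polynomial of degree at most two, then $e_d=e_{\max}$ in every circuit and for every $\Sigma_\eta$. For any other gain, $e_{\max}/e_d$ is unbounded over two-neuron circuits with correlated additive noise.*

Thus the circuit-independent optimality found in [4], where correlated output noise was allowed, extends to quadratic gains and no further.

### 2.6 Adjustable thresholds select a unique optimum

Suppose that $\mathbf u$ in Eq. (2) can be replaced by $\mathbf u-\boldsymbol\theta$, for any thresholds $\boldsymbol\theta\in\mathbb R^N$.

**Theorem 5.** *In every circuit of Sec. 2.1, each admissible covariance satisfies*

$$\sup_{\boldsymbol\theta}e(\Sigma,\boldsymbol\theta)\le\sup_{\boldsymbol\theta}e_d(\boldsymbol\theta). \tag{14}$$

*Suppose also that $g$ is bounded and nondecreasing and that the noise is additive. Then the supremum on the right is attained, and equality holds if and only if $W\Sigma W^T=W\Sigma_dW^T$. For injective $W$, this means $\Sigma=\Sigma_d$.*

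Equation (14) makes a prediction of [4] precise. Its proof is the known argument that a random offset cannot beat the best constant offset [10, 13]. The new part is uniqueness: for injective weights, every other member of the optimal family in [4] becomes strictly suboptimal.

## 3 Discussion

For a linear layer, differential correlations are optimal regardless of the weights and the output noise, and many other covariances do equally well [4]. Both features are fragile. With Gaussian input, fixed thresholds and additive noise, the first holds only for the gains in Theorem 4. With a bounded nondecreasing gain and optimized thresholds, the second is lost under the conditions of Theorem 5.

Differential correlations can nevertheless be a good choice in a particular nonlinear circuit. Equation (7) can certify that they are optimal, and Eq. (11) bounds their cost using single-neuron properties. When they are suboptimal in a finely refined circuit, suitable private noise recovers essentially all of the available improvement.

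Our results concern linear Fisher information at a single stimulus value. They do not cover nonlinear decoders, non-Gaussian input noise, or information carried by the stimulus dependence of $\Sigma$. In a fixed finite circuit that fails Eq. (7), we bound the optimum but do not compute it. Finally, we define differential correlations by their covariance. The nonlinear analysis in [4] uses jitter of the stimulus, and the two models coincide for affine tuning curves and Gaussian jitter.

## 4 Methods

The proofs are arranged as follows.

- Sec. 4.1 expresses the transmitted information as a regression problem.
- Sec. 4.2 derives the variational formula (Theorem 1).
- Sec. 4.3 specializes the optimality test to homogeneous populations.
- Sec. 4.4 proves the bounds at given operating points (Theorem 2).
- Sec. 4.5 proves a variance inequality and deduces Theorem 3.
- Sec. 4.6 classifies gain functions (Theorem 4).
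- Sec. 4.7 treats adjustable thresholds (Theorem 5).

We use some standard Gaussian facts. For $t>0$, $g_t$ is real analytic and solves $\partial_tg_t=g_t''/2$. As $t\to0$, it converges to $g$ almost everywhere and locally in $L^1$. The orthonormal Hermite polynomials satisfy $H_k'=\sqrt kH_{k-1}$. If $Z_\rho$ is standard normal and jointly Gaussian with $Z$, with correlation $\rho$, then $\mathrm E[H_k(Z_\rho)\mid Z]=\rho^kH_k(Z)$. Plackett's identity [14] gives

$$\mathrm{Cov}[1_{Z>z},1_{Z_\rho>z}]=\frac1{2\pi}\int_0^\rho\frac{e^{-z^2/(1+\varrho)}}{\sqrt{1-\varrho^2}}\,d\varrho. \tag{15}$$

### 4.1 Information as a regression problem

For admissible $\Sigma$, put $Z=\mathbf f'\cdot\Sigma^+\boldsymbol\xi/\sqrt{I_x}$. Then $\mathrm{Var}[Z]=1$ and $\mathrm{Cov}[\boldsymbol\xi,Z]=\mathbf f'/\sqrt{I_x}$. The Gaussian vector $\boldsymbol\xi-\mathbf f'Z/\sqrt{I_x}$ is therefore independent of $Z$ and has covariance $\Sigma-\Sigma_d$. Multiplying by $W$ gives the first part of Eq. (4).

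Let $\tau_i=\mathrm{Var}[r_i]$, so that $\mu_i=g_{t_i+\tau_i}(h_i)$. Gaussian integration by parts gives

$$\mathrm{Cov}[Z,y_i]=a_i\,g'_{t_i+\tau_i}(h_i)=\mu_i'/\sqrt{I_x}. \tag{16}$$

The second part of Eq. (4) is now the usual formula for the residual variance of a linear regression. This argument also applies to correlated additive noise.

We will need a supply of admissible covariances. Let $Q$ be diagonal and nonnegative, with $Q_{jj}=0$ for some $j$ such that $f_j'\ne0$. Let $\mathbf k$ be $I_x/f'_j$ times the $j$th coordinate vector. Then $(\Sigma_d+Q)\mathbf k=\mathbf f'$ and $\mathbf k\cdot\mathbf f'=I_x$, so $\Sigma_d+Q$ is admissible.

### 4.2 Deriving the variational formula

#### 4.2.1 The upper bound

Fix $\Sigma$ and a readout $\mathbf c$, and put $\lambda_i=c_i\sqrt{n_i(\tau_i)}$. Conditioning first on $\mathbf x$ and then on $Z$ gives

$$\mathrm{Var}[Z-\mathbf c\cdot\mathbf y]=\Big\|Z-\sum_i\lambda_iG_{i,\tau_i}\Big\|^2+\sum_i\lambda_i^2+\mathrm E\,\mathrm{Var}[\mathbf c\cdot g(\mathbf u)\mid Z]. \tag{17}$$

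Drop the last term. For any $p\in\mathcal H$, apply the inequalities

$$\|Z-F\|^2\ge2\langle p,Z-F\rangle-\|p\|^2,\qquad \lambda^2-2\lambda\gamma\ge-\gamma^2.$$

The result is

$$\mathrm{Var}[Z-\mathbf c\cdot\mathbf y]\ge1-\|Z-p\|^2-\sum_i\langle p,G_{i,\tau_i}\rangle^2. \tag{18}$$

Together with Eq. (4), this proves Theorem 1(a).

#### 4.2.2 Attaining the bound

We use a convex penalty of the kind familiar from infinitely wide networks [15]. For $F\in\mathcal H$, let

$$\Omega(F)=\inf\Big\{\sum_i\Big(\sum_l|\lambda_{il}|\Big)^2:\ F=\sum_{i,l}\lambda_{il}G_{i,\tau_{il}}\Big\}.$$

The sums are finite, and $\Omega(F)=\infty$ if there is no such representation. Concatenating representations shows that $\Omega$ is convex, and $\Omega(0)=0$. Put $\Psi(F)=\|Z-F\|^2$. Direct maximization gives the convex conjugates

$$\Omega^*(2p)=\sum_i\sup_\tau\langle p,G_{i,\tau}\rangle^2,\qquad\Psi^*(-2p)=\|Z-p\|^2-1.$$

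The Fenchel–Rockafellar theorem [16, Theorem 1.12] states that $\inf(\Psi+\Omega)=\max_q\{-\Psi^*(-q)-\Omega^*(q)\}$ for two convex functions, provided one is continuous at a point where both are finite. Here $\Psi$ is continuous everywhere. Hence the infimum in Eq. (6) is attained, and

$$1-e^*=\inf_F\{\|Z-F\|^2+\Omega(F)\}. \tag{19}$$

Refinement replaces each $G_{i,\tau}$ by $M$ copies of $G_{i,\tau}/\sqrt M$, so it preserves $e^*$.

Fix a finite representation of some $F$, and set $\Lambda_i=\sum_l|\lambda_{il}|$. For each nonzero $\lambda_{il}$, select $\lfloor(M-1)|\lambda_{il}|/\Lambda_i\rfloor$ copies of neuron $i$, using disjoint groups. Give them independent extra input noise of variance $\tau_{il}$, and the readout weight

$$\frac{\mathrm{sgn}(\lambda_{il})\,\Lambda_i}{M\sqrt{n_i(\tau_{il})}},$$

where $n_i$ refers to the original circuit. The remaining copies get no extra noise and zero weight. At least one copy remains, so the covariance is admissible by Sec. 4.1.

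Now apply Eq. (17) to the refined circuit. Its first term tends to $\|Z-F\|^2$. Its second is at most $\sum_i\Lambda_i^2$. Its third is $O(1/M)$, because the drives are independent given $Z$, the weights are $O(1/M)$, and only finitely many variances are used.

Taking the infimum over representations and using Eq. (19) gives $\liminf e_{\max}\ge e^*$. With part (a), this proves the convergence in Theorem 1(b).

#### 4.2.3 The optimality test

Let $J$ be the functional in Eq. (6), and let

$$J_0(p)=\|Z-p\|^2+\sum_i\langle p,G_{i,0}\rangle^2.$$

Under $\Sigma_d$, Eq. (18) gives $e_d\le J_0(p)$ for all $p$, and the last term of Eq. (17) vanishes. For the best readout, $p_0=Z-\sum_i\lambda_iG_{i,0}$, and the normal equations read $\lambda_i=\langle p_0,G_{i,0}\rangle$. Both inequalities used for Eq. (18) are then equalities at $p=p_0$. Thus $e_d=J_0(p_0)=\min J_0$. This also shows that refinement preserves $e_d$.

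The minimizer of $J_0$ is unique, by strict convexity. Since $J\ge J_0$ and $J$ attains its minimum, $e^*=e_d$ holds exactly when $J(p_0)=J_0(p_0)$. That condition is Eq. (7), which completes the proof of Theorem 1.

### 4.3 Homogeneous populations

A homogeneous population is the $N$-fold refinement of one neuron with noise level $\nu=\sigma^2/N$. By symmetry we may take $a=\sqrt t$. Assume additive noise, and write

$$U=h+\sqrt tZ,\qquad C_\tau=\mathrm{Cov}[g(U),g_\tau(U)].$$

Then

$$p_0=Z-\frac{\sqrt t\,g_t'(h)}{\nu+C_0}\big(g(U)-g_t(h)\big),$$

and Eq. (7) becomes

$$\big|(\nu+C_0)\,g'_{t+\tau}(h)-C_\tau\,g'_t(h)\big|\le\nu\,|g'_t(h)|\qquad(\tau\ge0). \tag{20}$$

For $g=\Phi$ and $h=0$, set $\rho=\sqrt{t/(1+t+\tau)}$, and let $\rho_0$ be its value at $\tau=0$. We have $g'_{t+\tau}(0)=\rho/\sqrt{2\pi t}$, and Eq. (15) gives $C_\tau=\arcsin(\rho\rho_0)/(2\pi)$. So Eq. (20) says that $|\chi(\rho)|\le\chi(\rho_0)$ on $(0,\rho_0]$, where

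$$\chi(\rho)=\rho\,\big(2\pi\nu+\arcsin(\rho_0^2)\big)-\rho_0\arcsin(\rho\rho_0).$$

The function $\chi$ is concave and vanishes at zero. The condition therefore holds exactly when $\chi'(\rho_0)\ge0$, which is Eq. (9).

### 4.4 Bounds at given operating points

Put $b_i=\langle Z,G_{i,0}\rangle$ and $B=\sum_ib_i^2=I_\eta/I_x$. Equations (10) and (16) give

$$\langle Z,G_{i,\tau}\rangle^2\le Rb_i^2,\qquad \|G_{i,0}\|\le\sqrt K\,|b_i|.$$

Taking $p=Z/(1+RB)$ in Eq. (6), or $p=0$ if $R=\infty$, proves the upper bound in Eq. (11).

For the lower bound, take $\lambda_i=\lambda b_i$ in Eq. (17) under $\Sigma_d$. By the triangle inequality, the error is at most $1-2\lambda B+\lambda^2(KB^2+B)$. Its minimum over $\lambda$ is $1-B/(KB+1)$. The bound on the ratio follows from

$$K+\frac1B\le\max(K,R)\Big(1+\frac1{RB}\Big).$$

#### 4.4.1 Sharpness

By Theorem 1(b), it suffices to bound $e^*/e_d$ from below for one neuron with arbitrary noise level $\sigma^2$. Equations (17) and (19) give, for every $\tau$,

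$$e_d=\frac{\langle Z,G_0\rangle^2}{1+\|G_0\|^2},\qquad e^*\ge\frac{\langle Z,G_\tau\rangle^2}{1+\|G_\tau\|^2}. \tag{21}$$

Letting $\sigma\to\infty$ and then optimizing $\tau$ shows that the supremum of the ratio is at least $R(h,t)$. We may therefore assume $R(h,t)<\infty$.

As $\sigma\to0$, $e_d\to1/K(h,t)$, and the lower bound on $e^*$ tends to $\langle Z,G_\tau\rangle^2/\|G_\tau\|^2$. We show that this last quantity can be made arbitrarily close to one.

Put $T=t+\tau$ and expand $g(h+\sqrt Tz)=\sum_k\gamma_kH_k(z)$. Then $g_\tau(h+\sqrt tz)=\sum_k\gamma_k(t/T)^{k/2}H_k(z)$, so

$$\frac{\|G_\tau\|^2}{\langle Z,G_\tau\rangle^2}\le1+\frac tT\,K(h,T).$$

It remains to bound $K(h,T)$ along some sequence $T\to\infty$. With $dg$ the Stieltjes measure of $g$, define

$$m(T)=\sqrt T\,g'_T(h)=\int\phi\Big(\frac{u-h}{\sqrt T}\Big)\,dg(u)>0.$$

Write $g$ as a superposition of steps. Since $\bar\Phi(|z|)\le\sqrt{\pi/2}\,\phi(z)$,

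$$\mathrm E|g(h+\sqrt TZ)-g(h)|\le\sqrt{\pi/2}\,m(T).$$

The assumption on $v$ gives $v_T(h)=O(1+m(T))$. Finiteness of $R(h,t)$ then gives $m(T)^2=O\big(T(1+m(T))\big)$, so $m(T)=O(T)$. Consequently $m(2T)\le4m(T)$ for arbitrarily large $T$.

Minkowski's inequality and the bound $\Phi(z)\bar\Phi(z)\le e^{-z^2/2}$ yield

$$\sqrt{\mathrm{Var}[g(h+\sqrt TZ)]}\le\int e^{-(u-h)^2/(4T)}\,dg(u)=\sqrt{2\pi}\,m(2T).$$

Hence $K(h,T)\le32\pi$ for those values of $T$. This proves Theorem 2.

#### 4.4.2 Threshold-linear neurons

For $g(u)=\max(u,0)$ and $h\ge0$, the slope $g'_T(h)=\Phi(h/\sqrt T)$ is nonincreasing in $T$. For $v=1$ or $v=g$, the quantity $v_T(h)$ is nondecreasing in $T$. Thus $R=1$.

With $z=h/\sqrt t$, the Hermite identity $\mathrm{Var}[F(Z)]=\int_0^1\mathrm E[F'(Z)F'(Z_\rho)]\,d\rho$ gives

$$K(h,t)=1+\Phi(z)^{-2}\int_0^1\mathrm{Cov}[1_{Z>-z},1_{Z_\rho>-z}]\,d\rho.$$

By Eq. (15), this decreases for $z\ge0$. Its value at zero is $4\,\mathrm{Var}[\max(Z,0)]=2-2/\pi$.

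### 4.5 Distortion is controlled by the $A_1$ constant

For additive noise, $\sup_{h,t}R(h,t)=\kappa(g)^2$. Equation (13) therefore follows from Theorem 2 and the next inequality.

**Lemma.** *For every nondecreasing gain and every operating point, $K(h,t)\le\kappa(g)^2$.*

We may assume $\kappa(g)<\infty$. It suffices to prove $K\le\kappa^2$ for each number $\kappa>1$ with $\kappa\ge\kappa(g)$. An affine change of variable reduces the problem to $h=0$ and $t=1$.

We may also replace $g$ by $g_\delta$ and let $\delta\to0$ at the end, using dominated convergence. Thus we assume that $w=g'$ is smooth and positive, and that $w_\tau\le\kappa w$ for all $\tau$.

#### 4.5.1 Reduction to a one-parameter family

The Laplace density $\ell_\beta(u)=\tfrac\beta2e^{-\beta|u|}$ is a mixture of centered Gaussian densities. Hence $\ell_\beta*w\le\kappa w$ for every $\beta>0$.

Fix $\beta\in(0,1)$, to be chosen below, and set

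$$\epsilon=\kappa-1,\qquad\lambda=\beta\sqrt{\kappa/\epsilon},\qquad\psi=\kappa w-\ell_\lambda*w\ge0.$$

The Fourier transforms of the kernels satisfy

$$\Big(\epsilon+\frac{\beta^2}{\beta^2+k^2}\Big)\Big(\kappa-\frac{\lambda^2}{\lambda^2+k^2}\Big)=\kappa\epsilon.$$

All convolutions with $w$ converge absolutely, since $\ell_\beta*\ell_\lambda*w\le\kappa^2w$. It follows that $\kappa\epsilon w=\epsilon\psi+\ell_\beta*\psi$.

Let $L$ be the distribution function of $\ell_\beta$, and put $F_z(u)=\epsilon1_{u>z}+L(u-z)$. Integrating the last identity gives

$$\kappa\epsilon\,[g(u)-g(u')]=\int\psi(z)\,[F_z(u)-F_z(u')]\,dz. \tag{22}$$

We will choose $\beta$ so that

$$\sqrt{\mathrm{Var}[F_z(Z)]}\le\kappa\,\mathrm E[ZF_z(Z)]\qquad\text{for all }z. \tag{23}$$

This implies the lemma. Indeed, insert two independent standard normals in Eq. (22). Minkowski's inequality, Eq. (23) and Tonelli's theorem give

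$$\kappa\epsilon\sqrt{\mathrm{Var}[g(Z)]}\le\kappa\int\psi(z)\big(\epsilon\phi(z)+\mathrm E\,\ell_\beta(Z-z)\big)\,dz=\kappa^2\epsilon\,\mathrm E\,w(Z).$$

Let $\|F\|_*$ be the Gaussian $L^2$ distance from $F$ to the affine functions, so that $\mathrm{Var}[F]=\mathrm E[ZF]^2+\|F\|_*^2$. Define

$$S=\sqrt{\kappa^2-1},\qquad Y=\mathrm E\,e^{-\beta|Z-z|},\qquad D^2=\|1_{u>z}\|_*^2=\Phi(z)\bar\Phi(z)-\phi(z)^2.$$

Equation (23) is equivalent to $\|F_z\|_*\le S\,(\epsilon\phi(z)+\beta Y/2)$.

Write $\ell=\ell_\beta(Z-z)$, and recall that $|\ell_\beta'|=\beta\ell_\beta$ almost everywhere. The Gaussian Poincaré inequality gives $\mathrm E\ell^2\le(\mathrm E\ell)^2/(1-\beta^2)$. The Hermite expansion gives $\|F\|_*^2\le\frac12\mathrm E[F''(Z)^2]$. Applying these to $L(\cdot-z)$, we find

$$\|L(\cdot-z)\|_*\le c_\beta\,\frac{\beta Y}2,\qquad c_\beta=\frac{\beta}{\sqrt{2(1-\beta^2)}}.$$

By the triangle inequality, it is now enough to prove

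$$D\le S\phi(z)+AY,\qquad A=\frac{\beta(S-c_\beta)}{2\epsilon}. \tag{24}$$

#### 4.5.2 Elementary estimates

Put $q=e^{-z^2/2}$, $X=\max(|z|,2)$ and $d=(\frac14-\frac1{2\pi})^{1/2}<0.302$. Substituting $\varrho=\cos2\alpha$ in Eq. (15) at $\rho=1$ gives

$$\Phi(z)\bar\Phi(z)=\frac1\pi\int_0^{\pi/4}q^{1+\tan^2\alpha}\,d\alpha.$$

Use $q^b\le1-b+bq$ for $b\in[0,1]$, and $\int_0^{\pi/4}\tan^2\alpha\,d\alpha=1-\pi/4$. This proves the first of the bounds

$$D\le d\sqrt{2q-q^2},\qquad D\le0.43\,e^{-z^2/4},\qquad D^2\le\phi(z)/X. \tag{25}$$

The second follows from the first. The third follows from the first when $|z|\le2$, because $2d^2\sqrt{2\pi}<1/2$. For $|z|>2$ it follows from $\bar\Phi(|z|)\le\phi(z)/|z|$.

The function $\mathrm E|Z-z|$ is 1-Lipschitz, increases with $|z|$, and equals $2.016\ldots$ at $z=2$. Jensen's inequality therefore gives

$$Y\ge e^{-\beta(X+0.02)}. \tag{26}$$

#### 4.5.3 Choosing the scale

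Let $\rho=\sqrt{(\kappa-1)/(\kappa+1)}$, so that

$$S=\frac{2\rho}{1-\rho^2},\qquad\epsilon=\rho S,\qquad\kappa-S=\frac{1-\rho}{1+\rho}\le e^{-2\rho}.$$

We take $\beta=\min(\rho,1/3)$ and verify Eq. (24).

*Case $\rho\le1/3$.* Here $A=\frac12\big(1-\sqrt{(1-\rho^2)/8}\big)>0.323$. By Eq. (26), $AY\ge0.32\,e^{-\rho X}$.

Suppose first that $|z|\le2$. Since $(2q-q^2)+(1-q)^2=1$, the Cauchy–Schwarz inequality gives $\sqrt{2q-q^2}+S(1-q)\le\kappa$. Also $\phi(z)\ge dq$. Hence

$$D-S\phi(z)\le d\big(\sqrt{2q-q^2}-Sq\big)\le d(\kappa-S)\le de^{-2\rho}\le AY.$$

If $|z|\ge2$, then

$$D\le0.43\,e^{-|z|/2}\le0.43\,e^{-1/3}e^{-|z|/3}\le0.32\,e^{-\rho|z|}\le AY.$$

*Case $\rho>1/3$.* Here $\beta=1/3$ and $c_\beta=1/4$, so

$$AS=\frac16\Big(\frac2{1-\rho^2}-\frac1{4\rho}\Big)\ge\frac14.$$

Moreover $A\ge1/6$, because $S-\epsilon=2\rho/(1+\rho)\ge1/2$.

Suppose first that $|z|\le4$. The inequality $\log X\ge(X+0.02)/3$ holds at $X=2$ and $X=4$, and hence between them by concavity. So $Y\ge1/X$, and

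$$S\phi(z)+AY\ge2\sqrt{AS\,\phi(z)Y}\ge\sqrt{\phi(z)/X}\ge D.$$

If $|z|\ge4$, then

$$D\le0.43\,e^{-|z|}\le\tfrac16e^{-(|z|+0.02)/3}\le AY.$$

This proves Eq. (24), and with it the lemma.

#### 4.5.4 When the factor is finite

Suppose $\kappa=\kappa(g)<\infty$, and let $w$ be the density of the absolutely continuous part of $dg$. By Lebesgue differentiation, $g'_t\to w$ almost everywhere as $t\to0$. Thus $g_T'\le\kappa w$ almost everywhere. Letting $T\to0$ gives $dg\le\kappa w\,du$, so $g$ is locally absolutely continuous and $\sup_Tw_T\le\kappa w$.

Conversely, if $g$ is locally absolutely continuous and $w=g'$ satisfies $\sup_Tw_T\le Cw$, smoothing this inequality gives $\kappa(g)\le C$.

For nonnegative $w$, the function $\sup_Tw_T$ is pointwise comparable to the Hardy–Littlewood maximal function. This is because a Gaussian is a mixture of centered uniform densities, and dominates a fixed multiple of the uniform density on its own scale. The condition is therefore membership in $A_1$, which completes the proof of Theorem 3.

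The maximal function of a nonzero weight is at least a constant times $1/|u|$ for large $|u|$. So a nonzero $A_1$ weight is integrable on neither half-line, and $\kappa(g)=\infty$ whenever $g$ is bounded above or below.

### 4.6 Classifying the gain functions

#### 4.6.1 Uncorrelated output noise

For a sinusoid of frequency $\omega$, $G_{i,\tau}=e^{-\omega^2\tau/2}G_{i,0}$. For a polynomial of degree at most two, $G_{i,\tau}=G_{i,0}$. In both cases Eq. (7) holds in every circuit.

Conversely, suppose that differential correlations are always optimal. By Theorem 1, Eq. (20) then holds for all $h$, all $t>0$ and all $\nu>0$. Letting $\nu\to\infty$ and $\nu\to0$ gives, respectively,

$$|g'_{t+\tau}(h)|\le|g'_t(h)|, \tag{27}$$

$$C_0\,g'_{t+\tau}(h)=C_\tau\,g'_t(h). \tag{28}$$

Equation (27) and the heat equation imply $g'_tg'''_t\le0$.

Let $\mathcal Z$ be the set of $h$ such that $g'_t(h)=0$ for some $t>0$. For such $h$ and $t$, Eq. (27) gives

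$$\int_0^\infty u\,[g(h+u)-g(h-u)]\,e^{-u^2/(2T)}\,du=0\qquad(T\ge t).$$

By analyticity and uniqueness of the Laplace transform, $g$ is even about $h$. There are three cases.

*The set $\mathcal Z$ is empty.* Each $g'_t$ has one sign, which we may take to be positive. It is then positive and concave on the whole line, and hence constant. Letting $t\to0$ shows that $g$ is affine.

*The set $\mathcal Z$ has at least two points.* Two reflection symmetries make $g$ periodic, and so bounded. Write its Fourier series as

$$g(u)=A_0+\sum_{n\ge1}A_n\cos(n\omega u+\varphi_n).$$

Let $k\ge1$ be the first index with $A_k\neq0$, and choose $h$ with $\sin(k\omega h+\varphi_k)\neq0$. As $t\to\infty$, the ratio $g'_{t+\tau}(h)/g'_t(h)$ tends to $e^{-k^2\omega^2\tau/2}$. The density of $U$ modulo the period converges uniformly to a constant. So Eq. (28) gives

$$e^{-k^2\omega^2\tau/2}\sum_{n\ge k}A_n^2=\sum_{n\ge k}A_n^2e^{-n^2\omega^2\tau/2}.$$

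For $\tau>0$, this forces $A_n=0$ for all $n>k$. Thus $g$ is a sinusoid.

*The set $\mathcal Z$ has one point.* Translate that point to zero. On the connected region $h>0$, $t>0$, the function $g'_t(h)$ has one sign, which we may take to be positive. Thus $g'_t$ is odd, and is positive and concave on $(0,\infty)$. It follows that $g''_t$ is even, nonnegative and nonincreasing on $[0,\infty)$, with $g''_t(0)>0$.

Set $t=1$ in Eq. (28), divide by $h$, and let $h\to0$. We obtain

$$g''_{1+\tau}(0)\,\mathrm{Var}[g(Z)]=g''_1(0)\,\mathrm{Cov}[g(Z),g_\tau(Z)]. \tag{29}$$

For $\tau>1$, $g''_\tau$ is the Gaussian smoothing, with variance $\tau-1$, of the even nonnegative function $g''_1$. Symmetrizing that integral and using $\cosh\ge1$ gives the lower bound in

$$e^{-u^2/(2(\tau-1))}\le\frac{g''_\tau(u)}{g''_\tau(0)}\le1.$$

Let $\tau\to\infty$. By dominated convergence, $g''_{1+\tau}(0)/g''_\tau(0)\to1$, and

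$$\frac{g_\tau(Z)-g_\tau(0)}{g''_\tau(0)}\to \frac{Z^2}2\quad\text{in }L^2.$$

Since $g''_1(0)=\mathrm E[g(Z)(Z^2-1)]$, Eq. (29) becomes

$$\mathrm{Var}[g(Z)]=\mathrm E[g(Z)H_2(Z)]^2.$$

All other nonconstant Hermite coefficients must vanish, so $g$ is quadratic. This proves Theorem 4(a).

#### 4.6.2 Correlated output noise

If $g$ has degree at most two, $\mathrm E[g(\mathbf u)\mid Z]$ differs from $g(\mathbf h+\mathbf aZ)$ by a constant vector. Hence, for every readout,

$$\mathrm{Var}[Z-\mathbf c\cdot\mathbf y]\ge\mathrm{Var}[Z-\mathbf c\cdot g(\mathbf h+\mathbf aZ)]+\mathbf c\cdot\Sigma_\eta\mathbf c.$$

The right side is the error of the same readout under $\Sigma_d$, so $\Sigma_d$ is optimal.

For any other gain, some $g_t$ with $t>0$ is not a polynomial of degree at most two. By analyticity, $g'_t(h)g'''_t(h)\ne0$ for some $h$. The heat equation then gives a $\tau>0$ with $g'_{t+\tau}(h)\ne g'_t(h)$.

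Take two identically tuned neurons with operating point $(h,t)$, identity weights, and $\Sigma_\eta=\mathbf I+\lambda\mathbf 1\mathbf 1^T$. Since $\mathrm{Cov}[\mathbf y]\succeq\Sigma_\eta$, Eq. (16) gives

$$0<e_d\le\frac{2t\,g'_t(h)^2}{1+2\lambda}.$$

For the admissible covariance $\Sigma=\Sigma_d+\mathrm{diag}(0,\tau)$, regression on $y_1-y_2$ gives

$$e(\Sigma)\ge\frac{t\,[g'_t(h)-g'_{t+\tau}(h)]^2}{\mathrm{Var}[y_1-y_2]}>0.$$

This lower bound does not depend on $\lambda$. Letting $\lambda\to\infty$ proves Theorem 4(b).

### 4.7 Optimizing the thresholds

Given $\mathbf r$, the circuit behaves like one with differential correlations and thresholds $\boldsymbol\theta-\mathbf r$. Since $\mathrm{Var}[\,\cdot\,]\ge\mathrm E\,\mathrm{Var}[\,\cdot\mid\mathbf r]$, Eq. (4) gives

$$e(\Sigma,\boldsymbol\theta)\le\mathrm E\,e_d(\boldsymbol\theta-\mathbf r). \tag{30}$$

This proves Eq. (14).

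Now let $g$ be bounded and nondecreasing, with additive noise. Each $g(h_i+a_iZ-\theta_i)$ depends continuously in $L^2$ on $\theta_i\in[-\infty,\infty]$, and $\mathrm{Cov}[\mathbf y]\succeq\mathrm{diag}(\sigma_i^2)$. So $e_d$ extends continuously to the compact set $[-\infty,\infty]^N$. We claim that all of its maximizers are finite.

Suppose that a maximizer has $\theta_j=\pm\infty$. Then $y_j$ is a constant plus noise, and the best readout has $c_j=0$. The function $p_0(z)$ is $z$ minus a bounded function, so it is nonzero. Because $p_0$ is centered,

$$P(z)=\int_{-\infty}^zp_0(u)\phi(u)\,du$$

is a nonzero function with Gaussian decay.

If $g(h_j+a_jZ-\theta)$ were uncorrelated with $p_0(Z)$ for every real $\theta$, integration by parts would give

$$\int P\Big(\frac{u-h_j+\theta}{a_j}\Big)\,dg(u)=0\qquad\text{for all }\theta.$$

The Fourier transform of the finite positive measure $dg$ is nonzero near the origin. The transform of $P$ would therefore vanish on an interval. That is impossible, because it is entire and $P\neq0$.

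Some finite threshold thus makes $y_j$ correlated with the readout error. Adding a small multiple of this $y_j$ to the readout reduces the error, which contradicts maximality. The claim follows, and the maximizers form a compact subset of $\mathbb R^N$.

If $W\Sigma W^T\ne W\Sigma_dW^T$, the Gaussian vector $\mathbf r$ is unbounded. For every $\boldsymbol\theta\in[-\infty,\infty]^N$, the point $\boldsymbol\theta-\mathbf r$ then misses the set of maximizers with positive probability. So $\mathrm E\,e_d(\boldsymbol\theta-\mathbf r)<\max e_d$. The left side is continuous on a compact set, so its maximum is also strictly smaller. By Eq. (30), the inequality in Eq. (14) is strict.

If instead $W\Sigma W^T=W\Sigma_dW^T$, then $\mathbf r=0$ and equality holds. This proves Theorem 5.
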